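# Semi-functional partial linear regression when the regressor is a known function of a Gaussian curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=\beta X+m(\xi)+\epsilon$ when the scalar regressor is a known measurable function of the curve, $X=g(\xi)$, so that the usual condition $\mathbb E\operatorname{Var}(X\mid\xi)>0$ fails. The sample is i.i.d., the curve is Gaussian in a Hilbert space with unknown mean and covariance, and $m$ lies in a given convex symmetric class of bounded $\alpha$-Hölder operators. Our estimators smooth $X$ over synthetic curves obtained by rotating the sample.

If $\alpha\le1$ and the covariance eigenvalues satisfy $\sum_j\lambda_j^{\alpha/2}<\infty$, then for every $g$ the first estimator matches the minimax error with known law of the curve, up to constant factors in the error and the sample size. For some Lipschitz class this is impossible when $\lambda_j\asymp j^{-2s}$ with $1/2<s<1$. For every binary $g$ with variance bounded away from zero and every $\alpha>0$, a second, explicit estimator has the one-dimensional rate $n^{-\alpha/(2\alpha+1)}$, whatever the decay of the eigenvalues and the boundary of the rule. This rate is optimal for half-spaces. In infinite dimension, no estimator that uses $g$ only through its observed values has a polynomial rate uniformly over such rules.

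**Mathematics Subject Classification (2020).** 62R10, 62G08, 62G20, 62G15, 62C20

**Keywords.** Functional data analysis, partial linear regression, lack of overlap, synthetic neighbours, minimax rate, regression discontinuity

## 1. Introduction

Semi-parametric models are used in functional data analysis to measure the effect of a scalar variable while adjusting nonparametrically for a whole curve. The standard one is the semi-functional partial linear regression model of Aneiros-Pérez and Vieu [1]. With one scalar regressor it reads

$$Y=\beta X+m(\xi)+\epsilon ,$$

where $\xi$ is a curve and $m$ is an unknown smooth operator. Following Robinson [22], one estimates $\beta$ from the residuals left by smoothing on $\xi$. Kernel weights were used in [1] and $k$ nearest neighbours (kNN) in [18]. Kedir, Benchikh, Naceri and Fetitah [13] combined kNN weights with local linear fitting.

These works require $\mathbb E\operatorname{Var}(X\mid\xi)>0$, which is assumption (A8) of [13]. A curve carries so much information that this condition is fragile (see [5, 7] for binary $X$). In the application of [13], the regressors are constituents of a dough and the curve is its near-infrared spectrum, which is recorded because it nearly determines the composition. The condition fails outright when $X$ is computed from the curve, as with a peak height, a terminal value or the decision of an algorithm.

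When $X=g(\xi)$, the coefficient can still be identified, because $g$ may be less regular than $m$. This mechanism appears in regression discontinuity designs [21], in functional linear models with points of impact [15] and in spatial confounding [6]. Narita and Yata [20] exploit it by running a known algorithm on simulated inputs, in fixed dimension and with a smooth decision boundary.

There is also a general theory. For a known design, minimax rates for a linear functional over a convex class are given by a modulus of continuity [8, 9]. Armstrong, Kolesár and Kwon [2, 3] apply it conditionally on the observed covariates. For an unknown random design, Hirshberg and Wager [10] rely on empirical process bounds for the class, and Mou, Ding, Wainwright and Bartlett [19] obtain instance-optimal rates without overlap in reproducing kernel spaces. Hölder classes on curves are too large for these arguments. When the eigenvalues decay polynomially, the empirical measure approaches the law of $\xi$ only logarithmically on such classes [17].

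Our objective is to find the attainable accuracy for every known rule $g$, when $m$ is bounded and Hölder and the curve is Gaussian with unknown law. We obtain three results.

1. If $\sum_j\lambda_j^{\alpha/2}<\infty$, with $\alpha\le1$, then not knowing the law costs only constant factors in the error and the sample size. This holds for every $g$ and every closed convex symmetric subclass of the $\alpha$-Hölder ball (Theorem 3.1). For $\alpha=1$, Brownian motion is the boundary case, and the statement fails for some subclass when $\lambda_j\asymp j^{-2s}$ with $1/2<s<1$ (Theorem 3.3).
2. Every binary rule with variance bounded away from zero allows the rate $n^{-\alpha/(2\alpha+1)}$ of a one-dimensional discontinuity design, for all $\alpha>0$. This remains true if the law only has an $\alpha$-Hölder density, bounded above and below, with respect to an unknown Gaussian law (Theorem 3.4).
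3. For infinite-dimensional Gaussian curves, no function of the sample alone has a polynomial rate uniformly over these binary rules (Theorem 3.5). This applies in particular to the estimators of [1, 2, 3, 13, 18].

Several ingredients are borrowed. The use of a regularized residual of $X$ as an instrument is taken from [3]. Rotating a Gaussian sample, or conditioning on its sufficient statistics, is used in [11, 16]. The idea of counting sign changes along a rotation comes from Kindler, Kirshner and O'Donnell [14]. The main new tool is Lemma A.4. Under the above summability condition, it shows that the rotated sample, reweighted by any fixed square-integrable function, converges at rate $n^{-1/2}$ uniformly over the Hölder ball.

Section 2 defines the estimators, and Section 3 gives the assumptions and the main results. Examples are worked out in Section 4, and Section 5 concludes. All proofs are in the Appendix.

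## 2. The model and its estimation

Let $(Y_i,X_i,\xi_i)$, $1\le i\le n$, be i.i.d., with $n\ge4$ and

$$Y_i=\beta X_i+m(\xi_i)+\epsilon_i,\qquad X_i=g(\xi_i). \tag{2.1}$$

The curves have law $P$ on a separable Hilbert space $\mathcal F$. The rule $g:\mathcal F\to\mathbb R$ is a Borel function that can be evaluated at any curve.

For $\alpha>0$, put $q=\lceil\alpha\rceil-1$. We denote by $\mathcal C^\alpha$ the set of $q$ times Fréchet differentiable operators $f$ such that

$$\|D^jf(x)\|\le1\quad(0\le j\le q),\qquad \|D^qf(x)-D^qf(y)\|\le\|x-y\|^{\alpha-q}.$$

**Synthetic curves.** Write $\Xi=(\xi_1,\dots,\xi_n)$ and

$$\Xi u=\sum_{i=1}^nu_i\xi_i,\qquad \mathbb S=\Big\{u\in\mathbb R^n:\ \sum_iu_i=\sum_iu_i^2=1\Big\}.$$

If $P$ is Gaussian, then $\Xi u$ has law $P$ for every fixed $u\in\mathbb S$. Let $\widehat P$ be the law of $\Xi u$, given the sample, when $u$ is uniform on the sphere $\mathbb S$. It is carried by the ellipsoid $\Xi\mathbb S$, which contains the observed curves. We write $\widehat Ph$ for $\int h\,d\widehat P$.

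**An estimator for an arbitrary rule.** Let $\mathcal M$ be a class of operators as in (A3) below. For $t>0$, put $g_t=\max\{-2,\min(tg,2)\}$ and

$$\widehat f_t\in\arg\min_{f\in\mathcal M}\widehat P(g_t-f)^2,\qquad r_t=g_t-\widehat f_t,\qquad \widehat\rho(t)=(\widehat Pr_t^2)^{1/2}. \tag{2.2}$$

Fix a level $\gamma\in(0,1/2)$ and let $K=8/\gamma$. Define

$$\widehat t=\min\big\{t\in2^{\mathbb Z}:\ \widehat\rho(t)\ge K/\sqrt n\big\},\qquad 
\widehat\beta=\frac{\sum_ir_{\widehat t}(\xi_i)Y_i}{\sum_ir_{\widehat t}(\xi_i)X_i}. \tag{2.3}$$

Since $\widehat\rho(t)\to0$ as $t\to0$, the minimum exists when the set is not empty. Otherwise we put $\widehat t=\infty$ and $\widehat\beta=0$. A ratio with zero denominator is set to zero.

**An explicit estimator for a binary rule.** Split the sample into triples, discarding at most two observations. For a triple $(\xi_1,\xi_2,\xi_3)$ with mean $\bar\xi$, consider the ellipse

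$$\zeta(\theta)=\bar\xi+a\cos\theta+b\sin\theta,\qquad a=\xi_1-\bar\xi,\quad b=(\xi_2-\xi_3)/\sqrt3 .$$

It passes through the three curves at $\theta=0,\,2\pi/3,\,4\pi/3$. Set

$$h=n^{-1/(2\alpha+1)},\quad k=\lceil\alpha\rceil,\quad R=(\|a\|^2+\|b\|^2)^{1/2},\quad M=3\lceil(1+R)/h\rceil .$$

With $\zeta_j=\zeta(2\pi j/M)$, define

$$\psi_1=\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}g(\zeta_j). \tag{2.4}$$

Up to a constant factor, $\psi_1$ is the residual of $X_1$ from a local polynomial of degree $2k-1$ fitted to the $2k$ adjacent synthetic curves. For $\alpha\le1$ this is a local linear fit on two neighbours. We obtain $\psi_2$ and $\psi_3$ by permuting the triple cyclically, and put

$$\widetilde\beta=\frac{\sum_i\psi_iY_i}{\sum_i\psi_iX_i}. \tag{2.5}$$

This estimator needs at most $2kn$ additional evaluations of $g$.

## 3. Asymptotic properties

For a convex symmetric class $\mathcal M$, the difficulty of the problem is measured by

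$$\rho(t)=\inf_{f\in\mathcal M}\big(P\min\{(tg-f)^2,1\}\big)^{1/2},\qquad \tau(\delta)=\inf\{t>0:\rho(t)\ge\delta\}.$$

The function $\rho$ is nondecreasing and tends to zero at zero. Its inverse $\tau$ is a version of the Hellinger modulus of [9].

If $\lambda_1\ge\lambda_2\ge\cdots$ are the covariance eigenvalues of $\xi$ and $\alpha\le1$, we put

$$\kappa_n=1+\sum_{j\le\sqrt n}\lambda_j^{\alpha/2}+\sqrt n\,\Big(\sum_{j>\sqrt n}\min(j/n,1)\,\lambda_j\Big)^{\alpha/2}.$$

### 3.1. Technical assumptions

Let $L\ge1$ be a constant.

**(A1):** $\mathbb E(\epsilon\mid\xi)=0$ and $\mathbb E(\epsilon^2\mid\xi)\le L^2$.

**(A2):** $P$ is Gaussian, with unknown mean $\mu$ and unknown covariance.

**(A3):** $m/L\in\mathcal M$, where $\mathcal M\subset\mathcal C^\alpha$ for some $0<\alpha\le1$, and $\mathcal M$ is convex, symmetric and closed under pointwise limits.

**(A4):** $g$ takes values in $\{0,1\}$, $\operatorname{Var}X\ge1/L$, and $m/L\in\mathcal C^\alpha$ for some $\alpha>0$.

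**(A5):** $dP=\varpi\,dQ$, where $Q$ is an unknown Gaussian law whose covariance has trace at most $L$. The unknown density satisfies $\varpi/L\in\mathcal C^\alpha$ and $\varpi\ge1/L$.

**Comments on the assumptions:** The estimator $\widehat\beta$ is studied under (A1)–(A3), and $\widetilde\beta$ under (A1), (A4) and (A5). Neither estimator uses $L$. There is no small-ball condition and no regularity condition on $g$. Classes of higher smoothness enter (A3) as subclasses of $\mathcal C^1$. In all lower bounds, the errors are standard normal and independent of the curves.

### 3.2. Main results

The first theorem gives a confidence interval, a bound on its length, and a lower bound that holds even when $P$ is known.

**Theorem 3.1.** *Under (A1)–(A3), for every Borel rule $g$ and every $\beta\in\mathbb R$:*

**(i):** $\mathbb P(|\widehat\beta-\beta|\le L\widehat t\,)\ge1-\gamma$.

**(ii):** *With an absolute constant $C$,*

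$$\mathbb P\Big(\widehat t\le2\,\tau\big(C\gamma^{-3/2}\kappa_n/\sqrt n\big)\Big)\ge1-\gamma .$$

*Moreover, for any law $P$ and any convex symmetric class $\mathcal M$:*

**(iii):** *Suppose $\rho(t)<1/(4\sqrt n)$, which holds if $t<\tau(1/(4\sqrt n))$. Then every estimator $\beta^*$, even one that depends on $P$ and $g$, satisfies*

$$\sup_{\beta\in\{0,t\},\ m\in\mathcal M}\mathbb P(|\beta^*-\beta|\ge t/2)\ge1/4 .$$

We call $\beta$ *identified* if there are no $t>0$ and $f\in\mathcal M$ with $tg=f$ almost surely. Otherwise the parameters $(t,0)$ and $(0,f)$ generate the same data.

**Corollary 3.2.** *Assume (A1)–(A3).*

**(i):** *If $\beta$ is identified, the bound in Theorem 3.1(ii) tends to zero, for every Gaussian law.*

**(ii):** *If $\kappa=\sum_j\lambda_j^{\alpha/2}<\infty$, then $\kappa_n\le1+2\kappa$. The upper and lower bounds of Theorem 3.1 then agree up to constant factors in the error and in $n$. If in addition $g$ is bounded and $\beta$ is identified, both are of order $\tau(n^{-1/2})$.*

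**(iii):** *If $\mathcal M=\mathcal C^\alpha$ and $Pg^2<\infty$, no estimator is $\sqrt n$-consistent uniformly in $\beta$ and $m\in\mathcal M$.*

For $\alpha=1$ and $\lambda_j\asymp j^{-2s}$, the factor $\kappa_n$ is bounded when $s>1$ and of order $\log n$ when $s=1$. Below this threshold a polynomial loss can be unavoidable.

**Theorem 3.3.** *Let $1/2<s<1$. There exist a class $\mathcal M\subset\mathcal C^1$ as in (A3), a bounded rule $g$, a family $\mathcal P$ of Gaussian laws with $\lambda_j\asymp j^{-2s}$ uniformly, and constants $c,C>0$ with the following properties. For every $P\in\mathcal P$ and $\delta\le c$, we have $\tau(\delta)\le C\delta$. Yet, for large $n$, every estimator $\beta^*$ that does not depend on $P$ satisfies*

$$\sup_{P\in\mathcal P,\ |\beta|\le1,\ m\in\mathcal M}\mathbb P\big(|\beta^*-\beta|\ge c\,n^{-s/(1+s)}\big)\ge1/4 .$$

The next theorem shows that, in terms of rates, half-spaces are the hardest binary rules.

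**Theorem 3.4.** **(i):** *Under (A1), (A4) and (A5), for all $x>0$,*

$$\mathbb P\big(|\widetilde\beta-\beta|>x\,n^{-\alpha/(2\alpha+1)}\big)\le C\big(x^{-2}+n^{-2\alpha/(2\alpha+1)}\big),$$

*where $C$ depends only on $\alpha$ and $L$.*

**(ii):** *Let $P$ be Gaussian and $g(x)=\mathbf 1\{\langle x-\mu,e\rangle>0\}$, with $\operatorname{Var}\langle\xi,e\rangle>0$. There is $c>0$ such that every estimator, even one that depends on $P$ and $g$, has error at least $c\,n^{-\alpha/(2\alpha+1)}$ with probability at least $1/4$, for some $\beta$ and some $m\in\mathcal C^\alpha$.*

Finally, it is necessary to use the rule away from the observed curves.

**Theorem 3.5.** *Let $P$ be Gaussian with infinitely many positive eigenvalues, and let $\alpha,\delta>0$. Let $\beta_n^*$ be functions of $(Y_i,X_i,\xi_i)_{i\le n}$ that may depend on $P$ but not on $g$. Then*

$$\liminf_{n\to\infty}\ \sup\ \mathbb P(|\beta_n^*-\beta|\ge n^{-\delta})\ge1/2,$$

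*where the supremum is over $|\beta|\le1$, $m\in\mathcal C^\alpha$ and binary rules with $\operatorname{Var}X\ge1/5$.*

## 4. Application results

This section applies the theorems to specific rules. It contains no numerical experiments.

### 4.1. Rough linear features and their thresholds

Let $Z_j$ be the standardized principal component scores of $\xi$.

**Proposition 4.1.** *Let $P$ be Gaussian with $\lambda_j\asymp j^{-2s}$, and let $\mathcal M=\mathcal C^1$. Suppose $\ell(\xi)=\sum_ja_jZ_j$ almost surely, where $a_j^2\asymp j^{-1-2r}$ and $0<r<s$. As $\delta\to0$,*

$$\tau(\delta)\asymp\delta^{1-r/s}\ \text{ if } g=\ell,\qquad \tau(\delta)\asymp\delta^{2s/(2s+r)}\ \text{ if } g=\mathbf 1\{\ell>0\}.$$

For $s>1$, the estimator $\widehat\beta$ therefore attains the optimal rates $n^{-(s-r)/(2s)}$ and $n^{-s/(2s+r)}$ without using $s$ or $r$. For Brownian motion in $L^2[0,1]$ and $\ell(\xi)=\xi(1)$, we have $s=1$ and $r=1/2$. Table 1 follows.

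**Table 1.** Error rates for a Brownian curve and bounded Lipschitz $m$.

| Regressor $X$ | Lower bound, law known | Upper bound, law unknown | Estimator |
|---|---|---|---|
| $\xi(1)$ | $n^{-1/4}$ | $n^{-1/4}(\log n)^{1/2}$ | $\widehat\beta$ |
| $\mathbf 1\{\int_0^1\xi>0\}$ | $n^{-1/3}$ | $n^{-1/3}$ | $\widetilde\beta$ |
| $\mathbf 1\{\xi(1)>0\}$ | $n^{-2/5}$ | $n^{-2/5}(\log n)^{4/5}$ | $\widehat\beta$ |

### 4.2. A rule known approximately

In spectroscopy, $g$ may be a calibration equation fitted on other data.

**Proposition 4.2.** *Replace $X=g(\xi)$ by $\mathbb E(X-g(\xi))^2\le\varsigma^2$, with $\varsigma$ known. Assume (A2), (A3), and (A1) conditionally on $(X,\xi)$. In (2.3), use the threshold $K(n^{-1/2}+t\varsigma)$. Then Theorem 3.1(i) still holds. Also, $\mathbb P(\widehat t\le t)\ge1-\gamma$ for every $t\in2^{\mathbb Z}$ such that*

$$\rho(t)\ge C\gamma^{-3/2}(\kappa_nn^{-1/2}+t\varsigma).$$

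## 5. Concluding remarks

Residual-based estimation of $\beta$ needs the values of $X$ at neighbouring curves, but it does not need their responses. When $X$ is a known function of a Gaussian curve, such neighbours can be generated at any distance. This is why polynomial rates are possible for a merely Hölder operator, in a setting where the classical theory does not apply.

The results have limits. Theorem 3.1 uses exact Gaussianity, and we do not claim that the projection (2.2) can be computed in polynomial time. Theorem 3.3 uses a special subclass, so we do not know whether the factor $\kappa_n$ can be removed for the full Lipschitz ball. In particular, the logarithms in Table 1 may be unnecessary.

## Appendix A. Proofs section

We write $P_n$ for the empirical mean, $\|\cdot\|_p$ for the norm of $L^p(P)$, and $|\cdot|$ for Euclidean norms. In Lemmas A.1–A.4, (A2) holds, $\alpha\le1$, and all constants are absolute.

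Put $N=n-1$. A uniform point of $\mathbb S$ has the form $u=\mathbf 1/n+\sqrt{N/n}\,v$, where $v$ is uniform on the unit sphere of the $N$-dimensional space $\mathbf 1^\perp$.

Expand $\xi_i=\mu+\sum_j\sqrt{\lambda_j}\,G_{ij}e_j$. The vectors $G_j=(G_{ij})_{i\le n}$ are independent standard normal. If the rank is finite, we add independent scores with zero eigenvalues. The curve $\Xi u$ has scores $Z_j=\langle G_j,u\rangle$, and we regard $P$ and $\widehat P$ also as laws of the score sequence. The operator $E_d$ integrates out the scores of index greater than $d$ under $P$.

The projection (2.2) is well defined. The class $\mathcal M$ is compact and metrizable for pointwise convergence, so a minimizer exists. By strict convexity and continuity, it is unique on $\Xi\mathbb S$. There it is the limit of near-minimizers chosen from a countable dense subset of $\mathcal M$, so it is measurable.

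**Lemma A.1.** *Let $\varphi$ be a measurable, sample-dependent function on $\Xi\mathbb S$ with $\mathbb E\widehat P\varphi^2<\infty$. Suppose it is unchanged when $\Xi$ is replaced by $\Xi O$, for every orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$. Then*

$$\mathbb EP_n\varphi^2=\mathbb E\widehat P\varphi^2,\qquad \mathbb E(P_n\varphi-\widehat P\varphi)^2\le\frac3n\,\mathbb E\widehat P\varphi^2 .$$

**Proof.** The sample $\Xi O$ has the same law as $\Xi$ and gives the same $\widehat P$. We may therefore fix $\Xi$ and average over a uniformly distributed $O$. Each column of $O$ is uniform on $\mathbb S$, which gives the equality.

Two distinct columns correspond to unit vectors of $\mathbf 1^\perp$ with inner product $-1/N$. Expand $\varphi(\Xi u)=\sum_l\varphi_l(v)$ in spherical harmonics. By the Funk–Hecke formula, the covariance of its values at two columns is $\sum_{l\ge1}p_l(-1/N)\,\mathbb E_v\varphi_l^2$. The normalized Gegenbauer polynomials have the Laplace representation [4, Chapter 2]

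$$p_l(x)=\mathbb E\big(x+\mathrm i\sqrt{1-x^2}\,W\big)^l,$$

where $W$ is one coordinate of a uniform unit vector of $\mathbb R^{N-1}$. Thus $p_1(-1/N)<0$, and for $l\ge2$,

$$|p_l(-1/N)|\le N^{-2}+(N-1)^{-1}\le2/N .$$

Summing the variances and covariances gives the inequality. ∎

**Lemma A.2.** *For $\phi\in L^2(P)$, we have $\mathbb E\widehat P\phi=P\phi$ and $\operatorname{Var}\widehat P\phi\le\|\phi\|_2^2/n$.*

*Further, let $n\ge500$, $1\le d\le\sqrt n$, $z=(Z_1,\dots,Z_d)$ and $w=d+|z|^2$. For $\psi\in L^2(P)$ and every Borel set $A\subset\{z\in\mathbb R^d:|z|^2\le4\sqrt n\}$,*

$$\operatorname{Var}\widehat P(\psi\mathbf 1_A)\le\frac Cn\,P(\psi^2\mathbf 1_A)\,P(w^2\mathbf 1_A). \tag{A.1}$$

**Proof.** Unbiasedness holds because each $\Xi u$ has law $P$. Let $u,u'$ be independent and uniform on $\mathbb S$, and put $\omega=\langle u,u'\rangle$. Given $u,u'$, the two score sequences are standard normal with coordinatewise correlation $\omega$. If $\Pi_l$ is the projection on the $l$th Wiener chaos, it follows [12] that

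$$\operatorname{Var}\widehat P\phi=\sum_{l\ge1}\mathbb E\omega^l\,\|\Pi_l\phi\|_2^2. \tag{A.2}$$

We have $\omega=1/n+(N/n)y$ with $y=\langle v,v'\rangle$. Hence $\mathbb E\omega=\mathbb E\omega^2=1/n$, and $|\mathbb E\omega^l|\le1/n$ for all $l\ge1$. This proves the first variance bound.

Now take $\phi=\psi\mathbf 1_A$. Let $H_\nu$ be the orthonormal Hermite polynomials in $z$, and let $\Lambda_a=\sum_{\deg H_\nu=a}H_\nu^2$. Let $\phi_b$ be the component of $\phi$ of degree $b$ in the remaining scores. It vanishes for $z\notin A$. By the Cauchy–Schwarz inequality, its component of degree $a$ in $z$ has squared norm at most $P(\Lambda_a\mathbf 1_A)\|\phi_b\|_2^2$. Since $\Lambda_0=1$ and $\Lambda_1=|z|^2$, (A.2) gives

$$\operatorname{Var}\widehat P\phi\le\|\phi\|_2^2\,P(\Theta\mathbf 1_A),\qquad \Theta=\frac{1+|z|^2}{n}+\mathbb E_\omega\sum_{a\ge2}|\omega|^a\Lambda_a(z).$$

For $0\le x<1$, Mehler's formula yields

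$$\sum_{a\ge0}x^a\Lambda_a(z)=(1-x^2)^{-d/2}\exp\Big(\frac{x|z|^2}{1+x}\Big)\le(1-x)^{-w}.$$

At $x_0=1/(2w)$ the right side is at most 2. Considering $x\le x_0$ and $x>x_0$ separately, we get

$$\sum_{a\ge2}x^a\Lambda_a(z)\le8w^2x^2(1-x)^{-w}.$$

On $A$ we have $w\le5\sqrt n$, and so

$$(1-|\omega|)^{-w}\le C(1-|y|)^{-w}\le Ce^{w|y|}(1-y^2)^{-w}.$$

The density of $y$ is at most $C\sqrt n\,(1-y^2)^{(n-4)/2}$, and $(n-4)/2-w\ge n/4$. Therefore

$$\mathbb E\big[\omega^2(1-|\omega|)^{-w}\big]\le C\sqrt n\int(n^{-2}+y^2)\,e^{5\sqrt n|y|-ny^2/4}\,dy\le\frac Cn .$$

Thus $\Theta\le Cw^2/n$ on $A$, which proves (A.1). ∎

**Lemma A.3.** *For $f\in\mathcal C^\alpha$, $d\ge0$ and all values of the first $d$ scores,*

$$\big(E_d(f-E_df)^4\big)^{1/4}\le C\lambda_{d+1}^{\alpha/2}. \tag{A.3}$$

*Moreover, with $D=\lfloor\sqrt n\rfloor$ and $n\ge500$,*

$$\sup_{f\in\mathcal C^\alpha}P(f-E_Df)^2+\mathbb E\sup_{f\in\mathcal C^\alpha}\widehat P(f-E_Df)^2\le C\kappa_n^2/n. \tag{A.4}$$

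**Proof.** For (A.3) we may suppose $b=\sqrt{\lambda_{d+1}}>0$. The operator $x\mapsto\inf_y\{f(y)+b^{\alpha-1}\|x-y\|\}$ is within $b^\alpha$ of $f$. As a function of the scores of index greater than $d$, it is $b^\alpha$-Lipschitz. Gaussian concentration gives (A.3). Since

$$\lambda_{D+1}^{\alpha/2}\le D^{-1}\sum_{j\le D}\lambda_j^{\alpha/2}\le C\kappa_n/\sqrt n,$$

the first term of (A.4) is bounded as claimed.

For the second term we construct a coupling. Apply Gram–Schmidt to the projections of $G_1,\dots,G_N$ on $\mathbf 1^\perp$, and let $v_1,\dots,v_N$ be the coordinates of $v$ in the resulting basis. They form a uniform unit vector independent of $G=(G_j)_j$. For $j\le N$,

$$Z_j=\bar G_j+\sqrt{N/n}\sum_{l\le j}T_{jl}v_l,$$

where the mean $\bar G_j$ and the coefficients $T_{jl}$ depend only on $G$, and $T_{jj}$ has the $\chi_{N-j+1}$ law.

Let $V=(\sum_{l>D}v_l^2)^{1/2}$, and let $\chi$ be an independent $\chi_{N-D}$ variable. Put $\widetilde Z_j=\chi v_j/V$ for $D<j\le N$. For $j>N$, take new independent standard normal variables $\widetilde Z_j$. Then $(\widetilde Z_j)_{j>D}$ is a standard normal sequence independent of $(G,Z_1,\dots,Z_D)$.

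Use sign symmetry, $\mathbb E\chi_l\ge\sqrt{l-1}$ and $\mathbb EV\ge\mathbb EV^2=(N-D)/N$. For $D<j\le N$, these give

$$\mathbb EZ_j\widetilde Z_j=\sqrt{N/n}\;\mathbb ET_{jj}\;\mathbb E\chi\;\frac{\mathbb EV}{N-D}\ge\frac{N-j}{n}.$$

Hence $\mathbb E(Z_j-\widetilde Z_j)^2\le4\min(j/n,1)$ for all $j>D$.

Let $\widetilde\xi$ be the curve with scores $Z_1,\dots,Z_D,\widetilde Z_{D+1},\dots$. By (A.3), simultaneously for all $f\in\mathcal C^\alpha$,

$$\widehat P(f-E_Df)^2\le C\lambda_{D+1}^\alpha+2\,\mathbb E\big(\|\Xi u-\widetilde\xi\|^{2\alpha}\mid G\big).$$

By Jensen's inequality, the last term has expectation at most $2\big(4\sum_{j>D}\min(j/n,1)\lambda_j\big)^\alpha\le C\kappa_n^2/n$. ∎

**Lemma A.4.** *For every $\psi\in L^2(P)$,*

$$\mathbb E\sup_{f\in\mathcal C^\alpha}\big|(\widehat P-P)(\psi f)\big|\le C\kappa_n\|\psi\|_2/\sqrt n .$$

**Proof.** The left side is at most $2\|\psi\|_2$, so we may assume $n\ge500$. Put $d_0=0$ and $d_l=\min(2^{l-1},D)$, stopping when $D$ is reached. Write

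$$f=Pf+\sum_{l\ge1}h_l+(f-E_Df),\qquad h_l=E_{d_l}f-E_{d_{l-1}}f .$$

The constant term contributes at most $\|\psi\|_2/\sqrt n$, by Lemma A.2. The last term contributes at most $C\kappa_n\|\psi\|_2/\sqrt n$, by (A.4) and the Cauchy–Schwarz inequality.

Fix $l$, and put $d=d_l$ and $B=\{z\in\mathbb R^d:|z|^2\le4\sqrt n\}$. Since $|h_l|\le2$ and $P(B^c)\le e^{-\sqrt n/2}$, the complement of $B$ contributes at most $4\|\psi\|_2e^{-\sqrt n/4}$.

As $f$ varies, the functions $h_l$ are equicontinuous. Given $\delta>0$, partition $B$ into finitely many cells $A$ of positive measure on which each $h_l$ oscillates by at most $\delta$. Replace $h_l$ by one of its values on each cell and apply the Cauchy–Schwarz inequality:

$$\big|(\widehat P-P)(\psi h_l\mathbf 1_B)\big|\le\delta(\widehat P+P)|\psi|+\big(\|h_lw\|_2+\delta\|w\|_2\big)\Big(\sum_A\frac{\{(\widehat P-P)(\psi\mathbf 1_A)\}^2}{P(w^2\mathbf 1_A)}\Big)^{1/2}.$$

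The sum over $A$ does not depend on $f$. By (A.1), its expectation is at most $C\|\psi\|_2^2/n$, however fine the partition. By (A.3),

$$\|h_lw\|_2\le\|h_l\|_4\|w\|_4\le Cd_l\,\lambda_{d_{l-1}+1}^{\alpha/2}.$$

Let $\delta\to0$ and sum over the $O(\log n)$ values of $l$. Monotonicity of the eigenvalues gives $\sum_ld_l\lambda_{d_{l-1}+1}^{\alpha/2}\le C\sum_{j\le D}\lambda_j^{\alpha/2}$, and the lemma follows. ∎

**Proof. (Theorem 3.1)**

*Part (i).* Put $\varphi=r_{\widehat t}/\widehat\rho(\widehat t\,)$ if $\widehat t<\infty$, and $\varphi=0$ otherwise. Then $\widehat P\varphi^2\le1$, and $\varphi$ is invariant in the sense of Lemma A.1. There is nothing to prove on $\{\widehat t=\infty\}$.

On $\{\widehat t<\infty\}$, let $B=\widehat P(\varphi\widehat f_{\widehat t})$. The projection inequality and the symmetry of $\mathcal M$ give

$$\sup_{f\in\mathcal M}|\widehat P(\varphi f)|=B,\qquad \widehat P(\varphi g_{\widehat t})=\widehat\rho(\widehat t\,)+B .$$

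Where $|\widehat tg|>2$, the function $\varphi$ has the sign of $g$. Hence $\varphi\,\widehat tg\ge\varphi g_{\widehat t}$ everywhere on $\Xi\mathbb S$. Define

$$T_1=|(P_n-\widehat P)(\varphi m)|/L,\qquad T_2=|P_n(\varphi\epsilon)|/L,\qquad T_3=|(P_n-\widehat P)(\varphi g_{\widehat t})| .$$

By Lemma A.1 and (A1), their sum has expectation at most $(\sqrt3+1+2\sqrt3)/\sqrt n<7/\sqrt n$. With probability at least $1-7/K$, the sum is thus less than $K/\sqrt n\le\widehat\rho(\widehat t\,)$. On this event,

$$\widehat t\,P_n(\varphi X)\ge\widehat\rho(\widehat t\,)+B-T_3>B+T_1+T_2\ge|P_n\{\varphi(m+\epsilon)\}|/L. \tag{A.5}$$

Since $\widehat\beta-\beta=P_n\{\varphi(m+\epsilon)\}/P_n(\varphi X)$, this proves (i).

*Part (ii).* Put $\delta=C\gamma^{-3/2}\kappa_n/\sqrt n$ and assume $\tau(\delta)<\infty$. Choose $t\in2^{\mathbb Z}$ in $(\tau(\delta),2\tau(\delta)]$. Let $\psi$ be the residual of $g_t$ after projection on $\mathcal M$ in $L^2(P)$. Since $\min(|tg-f|,1)\le|g_t-f|$, we have $\|\psi\|_2\ge\rho(t)\ge\delta$.

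The projection inequality gives $P\{\psi(g_t-f)\}\ge\|\psi\|_2^2$ for all $f\in\mathcal M$. By Lemmas A.2 and A.4,

$$\mathbb E\sup_{f\in\mathcal M}\big|(\widehat P-P)\{\psi(g_t-f)\}\big|\le C'\kappa_n\|\psi\|_2/\sqrt n .$$

If $C$ is large enough, Markov's inequality shows that, with probability at least $1-\gamma$,

$$\widehat P(\psi r_t)\ge\|\psi\|_2^2/2\quad\text{and}\quad\widehat P\psi^2\le2\|\psi\|_2^2/\gamma .$$

Then $\widehat\rho(t)\ge\sqrt{\gamma/8}\,\|\psi\|_2\ge K/\sqrt n$, so $\widehat t\le t$.

If $P$ is known, it can replace $\widehat P$ in (2.2). The proof of (i) then gives an error of at most $2L\tau(K/\sqrt n)$ with probability at least $1-\gamma$.

*Part (iii).* Choose $f\in\mathcal M$ with $P\min\{(tg-f)^2,1\}<1/(16n)$. Compare $(\beta,m)=(t,0)$ with $(0,f)$. For one observation, the Hellinger affinity is

$$P\exp\{-(tg-f)^2/8\}\ge1-1/(16n).$$

For $n$ observations it is at least $15/16$, so the total variation distance is less than $1/2$. The two-point bound [23, Chapter 2] concludes. ∎

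**Proof. (Corollary 3.2)**

*Part (i).* By compactness, the infimum defining $\rho$ is attained. Identification thus gives $\rho(t)>0$ for all $t>0$, so $\tau(\delta)\to0$ as $\delta\to0$. Also $\kappa_n=o(\sqrt n)$, because $\sum_j\lambda_j<\infty$.

*Part (ii).* We have $\lambda_j\le(\kappa/j)^{2/\alpha}$. For $j>\sqrt n$, this gives $j\lambda_j^{1-\alpha/2}\le\kappa^{2/\alpha-1}n^{1-1/\alpha}$. Hence $\sum_{j>\sqrt n}j\lambda_j/n\le\kappa^{2/\alpha}n^{-1/\alpha}$, and $\kappa_n\le1+2\kappa$.

Now let $g$ be bounded. The function $\rho_2(t)=\inf_{f\in\mathcal M}\|tg-f\|_2$ is convex and vanishes at zero. When $t\sup|g|\le1$, it satisfies $\rho_2(t)/2\le\rho(t)\le\rho_2(t)$. For fixed $A\ge1$ and small $t$, we get $\rho(2At)\ge A\rho(t)$. So $\tau(A\delta)\le2A\tau(\delta)$ for small $\delta$.

*Part (iii).* Bounded Lipschitz operators are dense in $L^2(P)$, and their small multiples lie in $\mathcal C^\alpha$. Hence $\rho(t)=o(t)$. Apply Theorem 3.1(iii) with $t=A/\sqrt n$, for arbitrary $A$. ∎

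**Proof. (Theorem 3.3)**

*The family.* Take $\mathcal F=\ell^2$ and $g\equiv1$. Let $\mathcal M$ consist of the $f\in\mathcal C^1$ that change sign when all even coordinates change sign. For $x\in\ell^2$, put

$$z_j=j^sx_j,\qquad a=(z_1,z_3,\dots,z_{2d-1}),\qquad b=(z_2,z_4,\dots,z_{2d}).$$

For a $d\times d$ matrix $A$, let $P_A$ be the law under which $a$, $b-Aa$ and the $z_j$ with $j>2d$ are independent standard normal. Let $\mathcal P$ consist of the $P_A$, for all $d$, with $\|A\|_{\rm op}\le1/2$ and $\|A\|_{\rm HS}\le2$. Their eigenvalues lie between $j^{-2s}/4$ and $9j^{-2s}/4$.

The change of signs maps $P_A$ to $P_{-A}$ and $f$ to $-f$. At every point, one of $|t-f|$ and $|t+f|$ is at least $t$. For $t\le1$, it follows that

$$\rho(t)^2\ge\frac{t^2}2\int\min(dP_A,dP_{-A})\ge\frac{t^2}4e^{-8}.$$

Here we used $\mathrm{KL}(P_A,P_{-A})=2\|A\|_{\rm HS}^2\le8$ and the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ from [23]. This proves the bound on $\tau$.

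*Two mixtures.* Take $d=\lceil n^{1/(1+s)}\rceil$ and $t=c_0d^{-s}$, with $c_0\le1/24$. Then $\sqrt n\le d\le n$, $tn/d\le c_0$ and $nt^4\to0$. Draw the entries of $A$ independently from $N(0,d^{-2})$.

Let $\pi$ be the projection on the ball of radius $2\sqrt d$ in $\mathbb R^d$. Let $m_A$ be $-t\,\pi(b)^TA\,\pi(a)$, truncated to $[-1,1]$. With probability tending to one, $\|A\|_{\rm op}\le3/\sqrt d$ and $P_A\in\mathcal P$. In that case $m_A$ has Lipschitz constant at most $12t(2d)^s\le1$, so $m_A\in\mathcal M$.

With probability tending to one, neither $\pi$ nor the truncation is active at any observed curve. This follows from Gaussian tail bounds, $\mathbb E(b^TAa)^4\le C$ and $nt^4\to0$. Up to $o(1)$ in total variation, the mixtures for $(\beta,m)=(0,0)$ and $(t,m_A)$ are therefore

$$Y_i=\epsilon_i\qquad\text{and}\qquad Y_i=t(1-U_i)+\epsilon_i,\quad U_i=b_i^TAa_i .$$

The curves have the same law in both.

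*Their distance.* Given the curves, $A$ is Gaussian. So is the vector $U$, with some mean $\bar U$ and covariance $V$. The conditional Kullback–Leibler divergence of the second mixture from the first is at most

$$t^2|\mathbf 1-\bar U|^2/2+t^4\|V\|_{\rm HS}^2/4. \tag{A.6}$$

The posterior covariance of $A$ is dominated by its prior covariance. Hence $V$ is dominated by the matrix with entries $\langle a_i,a_l\rangle\langle b_i,b_l\rangle/d^2$. These entries have second moments $O(1)$ on the diagonal and $O(d^{-2})$ off it. Thus $\mathbb E\|V\|_{\rm HS}^2\le C(n+n^2/d^2)\le Cn$.

To bound the mean, condition on the $a_i$ and put $S=(\langle a_i,a_l\rangle/d^2)_{i,l}$. The vectors $y^{(j)}=(b_{ij})_{i\le n}$, $j\le d$, are then independent $N(0,I+S)$, and

$$\bar U_i=\sum_{j\le d}y^{(j)}_i\,\big(S(I+S)^{-1}y^{(j)}\big)_i .$$

Each summand has mean $S_{ii}$ and variance at most $2(1+S_{ii})(S^2)_{ii}$. Since $(S^2)_{ii}=d^{-4}\sum_l\langle a_i,a_l\rangle^2$, we obtain

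$$\mathbb E(1-\bar U_i)^2\le\mathbb E(1-|a_i|^2/d)^2+Cn/d^2\le Cn/d^2 .$$

The expectation of (A.6) is therefore at most $Cc_0^2+o(1)$. For small $c_0$ and large $n$, Pinsker's inequality bounds the total variation distance between the mixtures by $1/4$. The two values of $\beta$ differ by $t\asymp n^{-s/(1+s)}$, and the theorem follows. ∎

**Proof. (Theorem 3.4)**

*Part (i).* Constants here depend only on $\alpha$ and $L$. After enlarging $C$, we may assume that $h$ is small. Let $\mathbb E_Q$ denote expectation when the triple has law $Q^{\otimes3}$.

Under this law, $\bar\xi$, $a$ and $b$ are independent, and $a,b$ have the same centred Gaussian law. Rotating $(a,b)$ preserves their joint law, leaves $R$ unchanged, and shifts the angle of $\zeta$. Hence, given $M$, the sequence $(\zeta_j)$ is stationary.

Write $x_j=g(\zeta_j)$, and let $\Delta$ be the forward difference operator. For every bounded sequence $(F_j)$ jointly stationary with $(x_j)$, Vandermonde's identity gives

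$$\mathbb E_Q(\psi_1F_0)=\mathbb E_Q\big[(\Delta^kx)_0\,(\Delta^kF)_0\big]. \tag{A.7}$$

Put $I=\mathbb E_Q(\Delta^kx)_0^2$. The variable $(\Delta^kx)_0$ is an integer, and $\psi_1$ is a signed binomial combination of its shifts. Therefore

$$\mathbb E_Q|(\Delta^kx)_0|\le I,\qquad \mathbb E_Q\psi_1^2\le4^kI. \tag{A.8}$$

We next bound $I$ from below. The sequence $(x_j)$ has period $M$ and contains $X_1$ and $X_2$. A periodic sequence whose $k$th differences all vanish is constant. Hence $\sum_{j=1}^M(\Delta^kx)_j^2\ge\mathbf 1\{X_1\ne X_2\}$. Stationarity, $M\le6(1+R)/h$ and the Cauchy–Schwarz inequality give

$$I\ge\mathbb E_Q\frac{\mathbf 1\{X_1\ne X_2\}}{M}\ge\frac h6\,\frac{(\mathbb E_Q\mathbf 1\{X_1\ne X_2\})^2}{\mathbb E_Q(1+R)}\ge ch. \tag{A.9}$$

The last step uses $\mathbb E_QR^2\le4L/3$ and $\mathbb E_Q\mathbf 1\{X_1\ne X_2\}\ge2L^{-2}\operatorname{Var}X$.

The true law of the triple has density $\Pi_0$ with respect to $Q^{\otimes3}$, where

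$$\Pi_j=\varpi(\zeta_j)\,\varpi(\zeta_{j+M/3})\,\varpi(\zeta_{j+2M/3})\in[L^{-3},L^3].$$

In the variable $(1+R)\theta$, all derivatives of $\zeta$ are bounded by one, and the grid step is at most $2\pi h/3$. By the chain and product rules, the sequence $F_j=m(\zeta_j)\Pi_j$ samples a function of this variable whose $\alpha$-Hölder norm is at most $C$. Since $k\ge\alpha$, we have $|\Delta^kF|\le Ch^\alpha$. Similarly,

$$\big|(\Delta^k(x\Pi))_0-\Pi_0(\Delta^kx)_0\big|\le Ch^{\min(\alpha,1)} .$$

Under the true law, (A.7) and (A.8) now yield

$$|\mathbb E\,\psi_1m(\xi_1)|\le Ch^\alpha I,\qquad \mathbb E\,\psi_1X_1\ge cI,\qquad \mathbb E\psi_1^2\le CI .$$

The same bounds hold for $\psi_2$ and $\psi_3$, and different triples are independent. By Chebyshev's inequality, the average of the $\psi_iX_i$ exceeds $cI/2$ except with probability at most $C/(nI)\le C/(nh)$. By (A.9) and the choice of $h$, the average of the $\psi_i(m(\xi_i)+\epsilon_i)$ has second moment at most

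$$C(h^{2\alpha}I^2+I/n)\le Ch^{2\alpha}I^2 .$$

Markov's inequality completes the proof.

*Part (ii).* Let $S:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $b\le1$ and $t=cb^\alpha$ with $c$ small, the operator $tS(\langle x-\mu,e\rangle/b)$ lies in $\mathcal C^\alpha$. It differs from $tg$ only on a set of probability $O(b)$. So $\rho(t)^2\le Cb^{2\alpha+1}$ for $\mathcal M=\mathcal C^\alpha$. Take $b$ to be a small multiple of $n^{-1/(2\alpha+1)}$ and apply Theorem 3.1(iii). ∎

**Proof. (Theorem 3.5)**

Fix $d$ with $3\lceil\alpha\rceil/d<\delta$. Let $z(x)$ be the vector of the first $d$ standardized scores, and put $b=n^{-3/d}$. Take a smooth function $\chi$ equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. With independent $\omega_j$ uniform on $[0,1]$, define

$$U(x)=\sum_{j\in\mathbb Z^d}\omega_j\,\chi(z(x)/b-j),\qquad g(x)=\mathbf 1\{U(x)\bmod1\in[0,1/2)\}.$$

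The derivatives of $U$ of order $l$ are $O(b^{-l})$, uniformly in $\omega$.

Let $\phi_0$ be smooth with period $1/2$, equal to 0 near 0 and to 1 near $1/4$. Define $\phi_1$, with period 1, by

$$\phi_1(y)=\phi_0(y+1/4)-1\ \text{ on }[0,1/2),\qquad \phi_1(y)=\phi_0(y)\ \text{ on }[1/2,1).$$

It vanishes near $0$ and $1/2$, so it is smooth. For $t=cb^{\lceil\alpha\rceil}$ with $c$ small, both $t\phi_0(U)$ and $t\phi_1(U)$ lie in $\mathcal C^\alpha$.

Compare $(\beta,m)=(0,t\phi_0(U))$ with $(t,t\phi_1(U))$. The regression functions are $t\phi_0(U)$ and $t\phi_0(U+X/4)$. If $U$ is uniform modulo 1, then given $X$ it is uniform modulo $1/2$. In that case the two regression functions have the same conditional law given $X$.

Except with probability $O(n^2b^d)=O(1/n)$, the points $z(\xi_i)$ are more than $3b$ apart in the maximum norm. Then each $U(\xi_i)$ contains, with coefficient one, a variable $\omega_j$ that appears in no other $U(\xi_{i'})$. Given the curves, the $U(\xi_i)$ are thus independent and uniform modulo 1. So the two mixtures over $\omega$ are within $O(1/n)$ in total variation.

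The same argument with two curves gives $\mathbb E_\omega(Pg-1/2)^2=O(b^d)$. Hence $\operatorname{Var}X\ge1/5$ with prior probability tending to one. Since $t/2\ge n^{-\delta}$ for large $n$, the theorem follows. ∎

**Proof. (Proposition 4.1)**

Put $\ell_J=\sum_{j\le J}a_jZ_j$. Its Lipschitz constant is of order $J^{s-r}$, and $\sigma_J=\|\ell-\ell_J\|_2\asymp J^{-r}$. For both rules and small $t$, the function $\rho(t)$ agrees with $\inf_f\|tg-f\|_2$ up to a factor 2 and an additive $O(e^{-c/t^2})$.

Let $g=\ell$. By (A.3), every $f\in\mathcal C^1$ satisfies $\|tg-f\|_2\ge t\sigma_J-CJ^{-s}$. Conversely, $t\ell_J$ truncated to $[-1,1]$ lies in $\mathcal C^1$ when $tJ^{s-r}$ is small, and it is within $t\sigma_J+O(e^{-c/t^2})$ of $tg$. Take $J$ to be a large multiple of $t^{-1/(s-r)}$ in the first bound and a small multiple in the second. This gives $\rho(t)\asymp t^{s/(s-r)}$.

Let $g=\mathbf 1\{\ell>0\}$. The event $\{|\ell_J|\le\sigma_J\}$ has probability of order $\sigma_J$. On it, the variance of $g$ given the first $J$ scores is bounded below. By (A.3),

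$$\|tg-f\|_2\ge c\,\sigma_J^{1/2}(ct-CJ^{-s}).$$

Conversely, take $S$ as in the proof of Theorem 3.4(ii). The operator $tS(\ell_J/\sigma_J)$ lies in $\mathcal C^1$ when $tJ^s$ is small. It equals $tg$ unless $|\ell_J|\le\sigma_J+|\ell-\ell_J|$, an event of probability $O(\sigma_J)$. Suitable multiples $J$ of $t^{-1/s}$ give $\rho(t)\asymp t^{1+r/(2s)}$. Inverting the two relations proves the proposition. ∎

**Proof. (Proposition 4.2)**

Put $T_4=|P_n\{\varphi(X-g(\xi))\}|$. Lemma A.1 and the Cauchy–Schwarz inequality give $\mathbb ET_4\le\varsigma$. So $T_4\le K\varsigma$ with probability at least $1-1/K$.

In (A.5), the lower bound for $\widehat t\,P_n(\varphi X)$ decreases by $\widehat t\,T_4$, and the larger threshold compensates for this. The total failure probability is at most $8/K=\gamma$. The last assertion follows from the proof of Theorem 3.1(ii), which shows that $\widehat\rho(t)\ge\sqrt{\gamma/8}\,\rho(t)$ with probability at least $1-\gamma$. ∎
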